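# A Sharp Modulus of Smoothness for Expected Convex Costs under Independent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be convex and $L$-Lipschitz on $R^n$, and let $F(x)=E\{f(x+\omega)\}$ be finite. Bertsekas proved that $F$ is differentiable when $\omega$ has a density. We give a sharp quantitative form of this result for noise with independent coordinates, whose laws may be discrete, singular, or absolutely continuous. Subgradients of $F$ at points within distance $r$ differ by at most
$$CL\int_{1/(2\sqrt n)}^1\min\{1,Q(rs)/s^2\}\,ds,$$
where $Q$ is the maximum of the concentration functions of the coordinates and $C$ is an absolute constant. For every $n$ and $r>0$, this is optimal up to an absolute factor, in the worst case over laws obeying a given concave bound on $Q$. In particular, independent coordinates with densities bounded by $K$ make $\nabla F$ Lipschitz with constant $CKL\log(2n)$, and the order $\log(2n)$ cannot be improved.

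## 1. Introduction

The subject of this paper is the cost functional
$$F(x)=E\{f(x+\omega)\},\tag{1}$$
where $f:R^n\to R$ is convex and $\omega$ is a random vector. Bertsekas (Ref. 1, Propositions 2.2–2.4) proved a formula for general convex integrands which here reads
$$\partial F(x)=E\{\partial f(x+\omega)\}.\tag{2}$$
He showed that $F$ is differentiable at $x$ exactly when $f$ is almost surely differentiable at $x+\omega$, and concluded that $F$ is everywhere differentiable if $\omega$ has a density. (He writes $x-\omega$; the sign is immaterial.) To analyze a gradient method, one must also know how fast $\nabla F$ varies and how this depends on $n$.

Formula (2) has since been extended to conditional expectations, infinite-dimensional spaces, and nonconvex integrands (Refs. 2–4). Zajíček (Ref. 5) has described the sets on which a convex function can fail to be differentiable. These results are qualitative.

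Quantitative bounds appear in work on randomized smoothing (Refs. 6–8). If $f$ is $L$-Lipschitz, Ref. 8 gives $\nabla F$ the Lipschitz constant $L$ for standard Gaussian noise and $2L\sqrt n$ for uniform noise on $[-1,1]^n$. The proofs bound the total variation distance between the law of $\omega$ and its translates. This gives no continuity for singular laws, and no Lipschitz bound for densities which are merely bounded. For independent coordinates with densities at most $K$, estimating the trace of the Hessian gives the elementary constant $2nKL$.

More is known for special costs. Lipschitz gradients for linear recourse functions are studied in Ref. 9. For $f(x)=|\langle v,x\rangle|$ with $|v|=1$, the question is to bound the density of $\langle v,\omega\rangle$. For independent coordinates with densities at most $K$, theorems of Rogozin and Ball give the bound $\sqrt2K$ (see Ref. 10).

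Here we treat all convex Lipschitz costs and all laws with independent coordinates. Put
$$Q(t)=\max_i\,\sup_a P\{a\le\omega_i\le a+t\},\qquad 
\Phi_n(Q,r)=\int_{1/(2\sqrt n)}^1\min\Big\{1,\frac{Q(rs)}{s^2}\Big\}ds.\tag{3}$$
Our main result, Proposition 2.2, is that subgradients of $F$ at points within distance $r$ differ by at most $CL\,\Phi_n(Q,r)$. Proposition 2.3 gives a matching worst-case lower bound. Two cases are worth singling out.

- Densities bounded by $K$, with no other regularity, give the Lipschitz constant $CKL\log(2n)$.
- The condition $Q(t)\le(Kt)^\alpha$, $0<\alpha<1$, gives a Hölder gradient with exponent $\alpha/(2-\alpha)$ and a constant independent of $n$.

To our knowledge, these estimates are new.

Section 2 contains the proofs. It begins with the case $r=0$, for which independence is unnecessary. Section 3 applies the results to production planning.

## 2. Main Results

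Throughout, $f$ is convex and real-valued, and $E\{|f(x+\omega)|\}<\infty$ for all $x$. The norm $|\cdot|$ is Euclidean, and $C,c$ denote positive absolute constants which may change from line to line. We write $E_i$ for integration in $\omega_i$ alone, and $\omega^{i,s}$ for $\omega$ with its $i$th coordinate replaced by $s$.

Equation (2) means that the elements of $\partial F(x)$ are the expectations of the integrable selections $g(\omega)\in\partial f(x+\omega)$. Our first result uses this to bound the kinks which survive the averaging.

**Proposition 2.1.** Suppose that, for each $i$, the conditional law of $\omega_i$ given the other coordinates almost surely has no atom of mass greater than $p$. If $p=0$, then $F$ is everywhere differentiable. If $f$ is $L$-Lipschitz, then
$$\operatorname{diam}\partial F(x)\le2L\sqrt p\qquad\text{for all }x.$$
For $0<p\le1/2$, no smaller bound is valid in all dimensions.

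**Proof.** We may assume $p<1$. Let $g,\tilde g$ be two integrable selections. Fix $i$, condition on the other coordinates, and let $T$ be the quantile function of the conditional law. For $p<p'<1$, we have $T(q)<T(q+p')$. Monotonicity of $\partial f$ gives $g_i(T(q))\le\tilde g_i(T(q+p'))$ for almost every $q<1-p'$. Integrating and letting $p'\downarrow p$, we obtain
$$\int_0^1(g_i-\tilde g_i)(T)\,dq\le\int_{1-p}^1g_i(T)\,dq-\int_0^p\tilde g_i(T)\,dq.$$
The same holds with $g,\tilde g$ interchanged. If $p=0$, then $Eg=E\tilde g$, so $\partial F(x)$ is a singleton. In the Lipschitz case, the Schwarz inequality gives
$$|E\{g_i-\tilde g_i\}|\le\sqrt p\,\big[(Eg_i^2)^{1/2}+(E\tilde g_i^2)^{1/2}\big],$$
and therefore $|Eg-E\tilde g|\le2L\sqrt p$.

For sharpness, take independent coordinates with mass $p$ at each of $0$ and $1$ and the remaining mass uniform on $[0,1]$. Let $f$ be the distance to $[0,1]^n$, and let $v=n^{-1/2}(1,\dots,1)$. If $n_0$ and $n_1$ count the coordinates of $\omega$ equal to $0$ and $1$, then $\langle\partial f(\omega),v\rangle$ contains $\sqrt{n_1/n}$ and $-\sqrt{n_0/n}$. Thus $\operatorname{diam}\partial F(0)\ge2E\sqrt{n_1/n}$, which tends to $2\sqrt p$. ∎

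Every absolutely continuous law has $p=0$, so this contains Proposition 2.4 of Ref. 1. The case $p=0$ can also be deduced from Proposition 2.3 of Ref. 1 by Fubini's theorem.

For smooth densities, one estimates the derivatives of $F$ by integrating by parts. A general law admits no such formula, so we construct an approximate one. Part (c) of the following lemma, an interpolation inequality of Gagliardo–Nirenberg type, is the main step.

We use two facts about the uncentered Hardy–Littlewood maximal operator $\mathcal M$ on $R$. It is bounded on $L^2$, and it satisfies the Fefferman–Stein inequality (Ref. 11)
$$\operatorname{meas}\Big\{\Big(\sum_k(\mathcal Mg_k)^2\Big)^{1/2}>y\Big\}\le\frac Cy\int\Big(\sum_kg_k^2\Big)^{1/2},\qquad y>0.\tag{4}$$

**Lemma 2.1.** Let $T$ be a $C^1$ map of $[0,1]$ onto an interval $J$, with $T'>0$. Let $\varepsilon\in\{1/2,1/4,\dots\}$ and $\eta>0$ satisfy $T(q+\varepsilon)-T(q)\ge\eta$ for $0\le q\le1-\varepsilon$. Put $\kappa=2\varepsilon/\eta$. There is a step function $\sigma$, with $\int_0^1\sigma=0$ and $|\sigma|\le2/\eta$, such that the functional
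$$\lambda(u)=\int_0^1\sigma(q)u(T(q))\,dq$$
has the following properties for $u\in C^2(J)$.

(a) $|\lambda(u)|\le\kappa\int_J|u'|$.

(b) $\big|\int_0^1u'(T)\,dq-\lambda(u)\big|\le2\varepsilon\big(\max_J|u'|+\int_J|u''|\big)$.

(c) If $u=\sum_ku_k$, where $k$ runs over a finite set of integers and $u_k\in C^2(J)$, then $|\lambda(u)|\le C(\kappa GV)^{1/2}$, where
$$G^2=\sum_k4^k\int_0^1u_k(T)^2dq,\qquad 
V=\max_J\Big(\sum_k4^{-k}(u_k')^2\Big)^{1/2}+\int_J\Big(\sum_k4^{-k}(u_k'')^2\Big)^{1/2}.$$

**Proof.** A *tent* is a pair $z=(b,h)$ with $h>0$ and $I_z=[b-h,b+h]\subset[0,1]$. It carries the probability density $p_z(q)=h^{-1}(1-|q-b|/h)_+$. Put
$$\Delta_z=\int p_zT'\,dq,\qquad 
D_z(u)=\frac1{\Delta_z}\int p_z\,u'(T)\,T'\,dq=-\frac1{\Delta_z}\int p_z'\,u(T)\,dq.\tag{5}$$
Thus $D_z(u)$ is an average of $u'$ over $T(I_z)$. If $h$ is a multiple of $\varepsilon$, then
$$\Delta_z\ge[T(b+h/2)-T(b-h/2)]/(2h)\ge1/\kappa.\tag{6}$$

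Let $\mathcal Z$ consist of the tents $(j\varepsilon,\varepsilon)$, $0<j<1/\varepsilon$. Define
$$\sigma=-\varepsilon\sum_{z\in\mathcal Z}p_z'/\Delta_z,\qquad\text{so that}\qquad\lambda(u)=\varepsilon\sum_{z\in\mathcal Z}D_z(u).$$
Clearly $\int\sigma=0$. At almost every point, at most two terms of $\sigma$ are nonzero, and they have opposite signs. Hence $|\sigma|\le\kappa/\varepsilon=2/\eta$. We also have
$$\varepsilon\sum_{z\in\mathcal Z}p_z(q)=\min\{1,q/\varepsilon,(1-q)/\varepsilon\}.\tag{7}$$
Part (a) follows from (5)–(7). For (b), note that the function (7) has integral $1-\varepsilon$, that
$$\Big|\int p_zu'(T)\,dq-D_z(u)\Big|\le\int_{T(I_z)}|u''|,$$
and that the intervals $I_z$, $z\in\mathcal Z$, cover almost every point at most twice.

We prove (c) in three steps.

*Step 1: a random sequence of tents.* Let $Z_0=(1/2,1/2)$ with probability $1/2$. For each $l\ge2$, let $Z_0$ equal each of $(2^{-l},2^{-l})$ and $(1-2^{-l},2^{-l})$ with probability $2^{-l-1}$. Given $Z_{t-1}=(b,h)$, let $Z_t$ be
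$$(b-h/2,h/2),\qquad(b,h/2),\qquad(b+h/2,h/2)$$
with probabilities $1/4,1/2,1/4$. Let $\mathcal F_t$ be the natural filtration of this Markov chain, and write $h_t,\Delta_t,D_t$ for the quantities attached to $Z_t$.

The density $p_{(b,h)}$ is the average of its three successors with these weights. Hence $p_{Z_t}$, $\Delta_t$, and $\Delta_tD_t(u)$ are martingales. By induction on $l$,
$$E\{p_{Z_0}(q);\,h_0\ge2^{-l}\}=\min\{1,2^lq,2^l(1-q)\}.\tag{8}$$
In particular, $Ep_{Z_t}=1$ on $(0,1)$. The nested intervals $I_{Z_t}$ therefore shrink to a point $\xi$ which is uniformly distributed on $[0,1]$.

Let $\nu=\log_2(h_0/\varepsilon)$, an $\mathcal F_0$-measurable integer. On $\{\nu\ge0\}$, we have $Z_\nu\in\mathcal Z$. By (8), $E\{p_{Z_\nu};\nu\ge0\}$ equals the function (7). Evaluating at the points $j\varepsilon$ shows that each $z\in\mathcal Z$ is reached with probability $\varepsilon$. Hence
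$$\lambda(u)=E\{D_\nu(u);\,\nu\ge0\}.$$

Let $\Delta_t^*$ be the largest value of $\Delta$ among the three successors of $Z_{t-1}$. Put
$$\theta_t=1-\Delta_t/\Delta_t^*,\qquad d_t=D_t(u)-D_{t-1}(u).$$
The martingale properties give $E\{\Delta_td_t\mid\mathcal F_{t-1}\}=0$. Thus $d_t$ and $\theta_td_t$ have the same conditional expectation. By the Schwarz inequality,
$$|\lambda(u)|\le E\{|D_0(u)|;\,\nu\ge0\}+E\{(XY)^{1/2}\},\tag{9}$$
where
$$Y=\sum_{1\le t\le\nu}\theta_t^2/\Delta_t,\qquad X=\sum_{1\le t\le\nu,\ \theta_t>0}\Delta_td_t^2.$$

*Step 2: the bound on $Y$.* Given $\mathcal F_{t-1}$, let $a_j$ be the three possible values of $\Delta_t$, with probabilities $\pi_j\ge1/4$ and maximum $a^*$. Then
$$\Big(\sum_j\pi_ja_j\Big)\Big(\sum_j\frac{\pi_j}{a_j}\Big)-1
=\sum_{j<j'}\pi_j\pi_{j'}\frac{(a_j-a_{j'})^2}{a_ja_{j'}}
\ge\frac{a^*}4\sum_j\pi_j\frac{(1-a_j/a^*)^2}{a_j}.$$
Dividing by $\Delta_{t-1}=\sum\pi_ja_j\le a^*$, we find
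$$E\{\theta_t^2/\Delta_t\mid\mathcal F_{t-1}\}\le4E\{1/\Delta_t-1/\Delta_{t-1}\mid\mathcal F_{t-1}\}.$$
Let $y_t=\theta_t^2/\Delta_t$ for $1\le t\le\nu$, and $y_t=0$ otherwise. By (6) and telescoping, $E\{\sum_{s\ge t}y_s\mid\mathcal F_t\}\le5\kappa$. We now use the standard argument for increasing processes (Ref. 12). Bound $Y^4$ by $4!\sum_{t_1\le\dots\le t_4}y_{t_1}\cdots y_{t_4}$, and sum out the indices successively, starting from the last. This gives
$$E\{Y^4\}\le4!\,(5\kappa)^4.\tag{10}$$

*Step 3: the bound on $X$.* Let $A_k$ and $B_k$ be the values at $\xi$ of the maximal functions of $2^{-k}|u_k''(T)|T'$ and $2^k|u_k(T)|$, both extended by zero outside $[0,1]$. Put $A^2=\sum A_k^2$ and $B^2=\sum B_k^2$. Since $\xi$ is uniform, (4) gives $P\{A>y\}\le CV/y$. Together with the $L^2$ bound, this yields
$$E\{A^{4/5}\}\le CV^{4/5},\qquad E\{B^2\}\le CG^2.\tag{11}$$

Both $D_t(u_k)$ and $D_{t-1}(u_k)$ are averages of $u_k'$ over $T(I_{Z_{t-1}})$. They therefore differ by at most $4h_t2^kA_k$. The last expression in (5) gives
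$$|D_t(u_k)|\le2^{1-k}B_k/(h_t\Delta_t).\tag{12}$$
Put $\tau_t=h_t\Delta_t^{1/2}$. Using (12) at $t$ and $t-1$, and the inequality $\Delta_t\le4\Delta_{t-1}$, we obtain
$$\Delta_t^{1/2}|d_t|\le6\sum_k\min\{2^k\tau_tA_k,\ 2^{-k}B_k/\tau_t\}.$$
If $AB=0$, then $X=0$. Otherwise, put $\rho_t=\tau_t(A/B)^{1/2}$ and $\beta_k=\max\{A_k/A,B_k/B\}$. Then $\sum\beta_k^2\le2$, and
$$\Delta_t^{1/2}|d_t|\le6(AB)^{1/2}\sum_k\beta_k\min\{2^k\rho_t,(2^k\rho_t)^{-1}\}.$$

We always have $\rho_t\le\rho_{t-1}$. If $\theta_t>0$, another successor has a larger value of $\Delta$, so that $\Delta_t\le2\Delta_{t-1}$ and $\rho_t\le\rho_{t-1}/\sqrt2$. Consequently, the matrix $\min\{2^k\rho_t,(2^k\rho_t)^{-1}\}$, restricted to the rows with $\theta_t>0$, has all row and column sums at most $C$. Schur's test gives $X\le CAB$. By Hölder's inequality, (10), and (11),
$$E\{(XY)^{1/2}\}\le C(EY^4)^{1/8}(EB^2)^{1/4}(EA^{4/5})^{5/8}\le C(\kappa GV)^{1/2}.$$

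Finally, on $\{\nu\ge0\}$, (6) and (12) give
$$|D_0(u)|\le\sum_k\min\{2^kV,\ 2^{1-k}\kappa B/h_0\}\le C(\kappa VB/h_0)^{1/2}.$$
Moreover, $E\{(B/h_0)^{1/2}\}\le(EB^2)^{1/4}(Eh_0^{-2/3})^{3/4}\le CG^{1/2}$. Substitution in (9) proves (c). ∎

We next apply this lemma to each coordinate, at a resolution which depends on how far into the tail the coordinate lies.

**Lemma 2.2.** Let the $\omega_i$ be independent, each with a density which is continuous and positive on a compact interval and zero elsewhere. Let $r>0$ and $\Phi=\Phi_n(Q,r)$. There are bounded random variables $\sigma_i=\sigma_i(\omega_i)$, with $E\sigma_i=0$ and $E\sigma_i^2\le4/r^2$, such that the following hold for every smooth convex $f$ with $|\nabla f|\le1$.

(a) $|E\{\sigma_i\,\partial_if(\omega)\}|\le C\Phi/r$ for all $i$.

(b) The variables $R_i=E_i\{\partial_if(\omega)-\sigma_if(\omega)\}$ satisfy $\sum_iER_i^2\le C\Phi^2$.

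(c) For all unit vectors $v,e$, we have $\big|\sum_{i\ne j}v_ie_jE\{\sigma_i\sigma_jf(\omega)\}\big|\le C\Phi/r$.

**Proof.** *Construction.* Choose $N$ with $4n\le2^N<8n$. Divide $[0,1]$ into intervals $I$ by the points $2^{-l}$ and $1-2^{-l}$, $1\le l\le N$. Put
$$\varphi(s)=\min\{s,Q(rs)/s\},\qquad s_I=|I|^{1/2},\qquad\Psi=\sum_I\varphi(s_I).$$
We have $\varphi(s)\le2\varphi(s')$ for $s\le s'\le2s$. The intervals $[\sqrt2s_I,2s_I]$ lie in $[1/(2\sqrt n),1]$ and cover almost every point at most four times. Since $\Phi$ is the integral of $\varphi(s)/s$ over this range, $\Psi\le C\Phi$.

Define
$$w_I=(\varphi(s_I)/\Psi)^{1/2},\qquad\eta_I=rs_I/w_I,\qquad m_I=\min\{|I|,Q(\eta_I)\}.$$
Since $Q(at)\le2aQ(t)$ for $a\ge1$, we have $m_I\le2s_I\varphi(s_I)/w_I$. Hence
$$\sum_I\frac{|I|}{\eta_I^2}=\frac1{r^2},\qquad\sum_I\frac{m_I^2}{|I|}\le4\Psi^2,\qquad\sum_I\frac{m_I}{\eta_I}\le\frac{2\Psi}r.\tag{13}$$

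Let $\varepsilon_I$ be the integer power of 2 with $Q(\eta_I)<\varepsilon_I|I|\le2Q(\eta_I)$. Call $I$ *active* if $\varepsilon_I\le1/2$. An inactive interval satisfies $|I|\le2m_I$. An active interval satisfies $\varepsilon_I|I|\le2m_I$. Thus, with $\kappa_I=2\varepsilon_I/\eta_I$,
$$\sum_{I\text{ active}}|I|\kappa_I\le C\Phi/r.\tag{14}$$

Let $T_i$ be the quantile function of $\omega_i$. By the definition of $Q$, it increases by at least $\eta_I$ over any interval of length $\varepsilon_I|I|$. For active $I$, we may therefore apply Lemma 2.1 to $T_i$, after rescaling $I$ to $[0,1]$. Let $\lambda_{i,I}$ be the resulting functional, and define $\sigma_i\circ T_i$ on $I$ to be the resulting step function. On inactive intervals, set $\sigma_i\circ T_i=0$. Then
$$E\{\sigma_iu(\omega_i)\}=\sum_{I\text{ active}}|I|\,\lambda_{i,I}(u).\tag{15}$$
Also $E\sigma_i=0$, and $E\sigma_i^2\le4/r^2$ by (13).

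*Proof of (a).* The function $s\mapsto\partial_if(\omega^{i,s})$ is nondecreasing and has variation at most 2. Apply Lemma 2.1(a), (14), and (15).

*Proof of (b).* Put
$$M_{i,I}=\max_{s\in T_i(I)}|\partial_if(\omega^{i,s})|.$$
If $I$ is not one of the two end intervals, it has two neighbors, each of length at least $|I|/2$. By monotonicity, $|\partial_if(\omega^{i,T_i(q)})|\ge M_{i,I}$ for all $q$ in one of them. The end intervals have total length at most $1/n$. Thus $\sum_I|I|M_{i,I}^2\le4E_i\{(\partial_if)^2\}+1/n$, and
$$\sum_{i,I}|I|\,EM_{i,I}^2\le5.\tag{16}$$
Convexity also gives
$$\int_{T_i(I)}|\partial_{ii}f(\omega^{i,s})|\,ds\le2M_{i,I}.\tag{17}$$
Use Lemma 2.1(b) on the active intervals and the bound $|I|M_{i,I}$ on the others. This gives $|R_i|\le12\sum_Im_IM_{i,I}$. Part (b) follows from the Schwarz inequality, (13), and (16).

*Proof of (c).* Let $\mathcal H$ be the Hilbert space of $n$-tuples $\psi=(\psi_i)$ of functions with $E\psi_i(\omega_i)=0$ and $\|\psi\|^2=\sum_iE\psi_i(\omega_i)^2<\infty$. The second-order terms of Hoeffding's decomposition of $f$ (Ref. 13) define a bounded self-adjoint operator $H$ by
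$$\langle H\psi,\chi\rangle=\sum_{i\ne j}E\{f(\omega)\chi_i(\omega_i)\psi_j(\omega_j)\}.$$
Up to an additive constant,
$$(H\psi)_i(s)=E\Big\{f(\omega^{i,s})\sum_{j\ne i}\psi_j(\omega_j)\Big\},\tag{18}$$
which is a smooth function of $s$.

The sum in (c) equals $\langle Ha,b\rangle$, where $a=(v_i\sigma_i)$ and $b=(e_i\sigma_i)$. Its square is at most $\langle|H|a,a\rangle\langle|H|b,b\rangle$. Let $P_k$ be the spectral projection of $H$ for the set $\{4^{-k}\le|\mu|<4^{1-k}\}$. Then $\langle|H|a,a\rangle\le4\sum_k4^{-k}\|P_ka\|^2$. It therefore suffices to show that
$$S=\sum_k4^{-k}\|P_ka\|^2\le C\Phi/r$$
whenever $k$ runs over a finite set of integers.

Put $u_k=4^{-k}P_ka$. Then $u_k=H\psi_k$ for some $\psi_k$ with $\|\psi_k\|\le\|P_ka\|$. Hence
$$\Big\langle a,\sum_ku_k\Big\rangle=S,\qquad\sum_k4^k\|u_k\|^2=S,\qquad\sum_k4^{-k}\|\psi_k\|^2\le S.\tag{19}$$
For active $I$, let $G_{i,I}$ and $V_{i,I}$ be the quantities of Lemma 2.1(c) for the $i$th components of the $u_k$ on $T_i(I)$. By (19), $\sum_{i,I}|I|G_{i,I}^2\le S$.

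To bound $V_{i,I}$, put
$$U_i=\Big[\sum_k4^{-k}\Big(\sum_{j\ne i}\psi_{k,j}(\omega_j)\Big)^2\Big]^{1/2}.$$
Independence and (19) give $EU_i^2\le S$. Differentiate (18) once and twice, and apply Minkowski's inequality and (17). The result is $V_{i,I}\le3E\{U_iM_{i,I}\}$. By the Schwarz inequality and (16), $\sum_{i,I}|I|V_{i,I}^2\le45S$.

Now (19), (15), Lemma 2.1(c), Hölder's inequality, and (14) yield
$$S\le C\sum_i\sum_{I\text{ active}}\big(v_i^2|I|\kappa_I\big)^{1/2}\big(|I|G_{i,I}^2\big)^{1/4}\big(|I|V_{i,I}^2\big)^{1/4}\le C(\Phi/r)^{1/2}S^{1/2}.$$
This proves (c). ∎

We can now prove the main result.

**Proposition 2.2.** Let $\omega$ have independent coordinates, and let $f$ be convex and $L$-Lipschitz. If $r\ge0$, $|x-x'|\le r$, $y\in\partial F(x)$, and $y'\in\partial F(x')$, then
$$|y-y'|\le CL\int_{1/(2\sqrt n)}^1\min\Big\{1,\frac{Q(rs)}{s^2}\Big\}ds.\tag{20}$$

**Proof.** Take $L=1$. It is enough to treat smooth $f$ and $r>0$. Indeed, mollifying $f$ mollifies $F$, and the mollified gradients converge at every point where $F$ is differentiable. Each $\partial F(x)$ is the convex hull of the limits of gradients at nearby points (Ref. 14, Theorem 25.6). We thus obtain (20) with any $r'>r$ in place of $r$. We may then let $r'\downarrow r$, because $Q$ is right-continuous.

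For smooth $f$, the vector $\nabla F(x)=E\{\nabla f(x+\omega)\}$ is continuous under weak convergence of the law of $\omega$. Add to each $\omega_i$ an independent centered Gaussian variable of variance $1/k$, and condition the sum to lie in $[-k,k]$. The resulting laws converge weakly to the given ones. For large $k$, their concentration functions are at most $2Q$. We may therefore assume the hypotheses of Lemma 2.2.

Let $v,e$ be unit vectors, and put
$$W=\sum_iv_i\sigma_i,\qquad\Gamma(z)=E\{Wf(z+\omega)\}.$$
Apply Lemma 2.2 to $f(z+\cdot)$; the $\sigma_i$ do not depend on $z$. By part (b),
$$|\langle\nabla F(z),v\rangle-\Gamma(z)|=\Big|\sum_iv_iER_i\Big|\le C\Phi.\tag{21}$$
By the definition of $R_j$,
$$\langle\nabla\Gamma(z),e\rangle
=\sum_iv_ie_iE\{\sigma_i\partial_if\}
+\sum_{i\ne j}v_ie_jE\{\sigma_i\sigma_jf\}
+\sum_je_jE\{(W-v_j\sigma_j)R_j\},$$
where $f$ and its derivatives are evaluated at $z+\omega$. The first two sums are at most $C\Phi/r$ in absolute value, by parts (a) and (c). Independence gives $E(W-v_j\sigma_j)^2\le4/r^2$, so part (b) gives the same bound for the third sum.

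Hence $|\Gamma(x)-\Gamma(x')|\le C\Phi$. Combining this with (21) at $x$ and at $x'$, and maximizing over $v$, we obtain (20). ∎

**Corollary 2.1.** In Proposition 2.2, suppose that $Q(t)\le(Kt)^\alpha$ for all $t\ge0$, where $0<\alpha\le1$. Then $F$ is differentiable. Let $r=|x-x'|>0$. If $\alpha=1$, that is, if the coordinates have densities bounded by $K$, then
$$|\nabla F(x)-\nabla F(x')|\le CLKr\,\min\{\log(2n),\ \log(2+1/(Kr))\}.\tag{22}$$
If $\alpha<1$, then
$$|\nabla F(x)-\nabla F(x')|\le\frac{CL}{1-\alpha}\min\{n^{(1-\alpha)/2}(Kr)^\alpha,\ (Kr)^{\alpha/(2-\alpha)}\}.\tag{23}$$

**Proof.** Differentiability follows from (20) with $r=0$. For the first bound in each minimum, integrate $(Kr)^\alpha s^{\alpha-2}$ over the range in (20). The second bounds are immediate if $Kr\ge1$, since $\Phi_n\le1$. If $Kr<1$, bound the integrand by 1 below $s=(Kr)^{\alpha/(2-\alpha)}$ and by $(Kr)^\alpha s^{\alpha-2}$ above it. ∎

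Bounded densities are also necessary if $\nabla F$ is to be Lipschitz for every convex Lipschitz cost. Indeed, for integrable $\omega$ and $f(x)=\max\{x_i,0\}$, the right derivative of $F$ in $x_i$ is $P\{\omega_i\ge-x_i\}$. Independence cannot simply be omitted: if $\omega_1=\omega_2$ is uniform and $f(x)=|x_1-x_2|$, then $F=f$.

The next result shows that (20) is optimal as a worst-case bound.

**Proposition 2.3.** Let $Q_0:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $Q_0(t_1)\ge1$ for some $t_1>0$. For every $n\ge1$ and $r>0$, there exist

- independent, identically distributed $\omega_1,\dots,\omega_n$ with a compactly supported density and $Q\le Q_0$,
- a convex 1-Lipschitz function $f$, and
- points $x,x'$ with $|x-x'|=r$,

such that
$$|\nabla F(x)-\nabla F(x')|\ge c\,\Phi_n(Q_0,r).$$

**Proof.** The law will be a mixture of uniform laws on finitely many intervals, called *cells*, at mutual distances greater than $t_1$. Since $Q_0(t)/t$ is nonincreasing, such a law has $Q\le Q_0$ provided that each cell of length $\eta$ has mass at most $Q_0(\eta)$. By Proposition 2.1, $F$ is differentiable. By convexity, it suffices to find a unit vector $v$ with
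$$F(rv)+F(-rv)-2F(0)\ge cr\,\Phi_n(Q_0,r),\tag{24}$$
because the left side is at most $r|\nabla F(rv)-\nabla F(0)|+r|\nabla F(0)-\nabla F(-rv)|$.

If $n<400$, put mass $m=\min\{1,Q_0(r)\}$ on $[-r/2,r/2]$ and the rest on a cell of length $t_1$. Take $f(x)=|x_1|$ and $v=(1,0,\dots,0)$. The left side of (24) is at least $rm$, while $\Phi_n\le1600m$.

Assume now that $n\ge400$.

*Choice of scales.* Let $N\ge1$ be the largest integer with $4^N\le n/100$. Put
$$\varphi_l=\min\{2^{-l},2^lQ_0(r2^{-l})\},\qquad1\le l\le N.$$
The function $\min\{s,Q_0(rs)/s\}$ changes by a factor of at most 2 when $s$ does, and $1/(2\sqrt n)\ge2^{-N}/40$. Hence $\Phi_n\le C\sum_l\varphi_l$.

Let $k$ be the largest index at which $\varphi_l$ is maximal. The sequence $2^lQ_0(r2^{-l})$ is nondecreasing. It follows that $\varphi_l$ is nondecreasing for $l\le k$. It also follows, if $k<N$, that $\varphi_{k+1}=2^{-k-1}$, so that $\sum_{l>k}\varphi_l\le2\varphi_k$. For integers $0\le d\le(k-1)/2$, put $\beta_d=\varphi_{k-2d}$, and let $B=\sum_d\beta_d$. Then $\sum_l\varphi_l\le4B$, and so $\Phi_n\le CB$.

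*The law.* Define
$$s_d=2^{d-k},\quad w_d=\max\{(\beta_d/B)^{1/2},2^{-d}\},\quad\eta_d=rs_d/w_d,\quad N_d=\lceil s_dw_d/\beta_d\rceil.$$
Then $w_d\le1$, $\sum w_d^2\le7/3$, and $\sum s_d^2\le1/3$. Since $\beta_d\le2^{-k}\le s_dw_d$, we have $N_d\le2s_dw_d/\beta_d$.

Let group $d$ consist of $N_d$ cells of length $\eta_d$, which share the mass $s_d^2$ equally. Each has mass at most $\beta_d\eta_d/r$. This is at most $Q_0(\eta_d)$, because $\eta_d\le r2^{2d-k}$ and $Q_0(t)/t\ge\beta_d/r$ at $t=r2^{2d-k}$.

Put the remaining mass on one cell of length $t_1$. Place that cell leftmost, followed by the groups in decreasing order of $d$. Make all gaps longer than $t_1+r+4\max_d\eta_d$.

*The cost.* Around a cell of group $d$ with center $t_0$, let
$$a(t)=(\beta_d/s_d^2)(t-t_0)\qquad\text{for }|t-t_0|\le\eta_d,$$
and let $a$ return linearly to zero at $t_0\pm2\eta_d$. Put $a=0$ elsewhere. Let $b$ be a function whose derivative at $t$ is the total variation of $a'$ on $(-\infty,t]$. Then $|a'|\le b'$, and both $b+a$ and $b-a$ are convex. Hence
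$$f_0(x)=n^{-1/2}\Big(\sum_ib(x_i)+\Big|\sum_ia(x_i)\Big|\Big)$$
is convex.

Each cell of group $d$ contributes $6\beta_d/s_d^2$ to the variation of $a'$. Thus, on group $d$,
$$s_db'\le12\sum_{j\ge d}2^{d-j}w_j.$$
On the leftmost cell, $b'=0$. Young's convolution inequality gives $E\{b'(\omega_1)^2\}\le576\sum_dw_d^2\le1344$.

Let $v=n^{-1/2}(1,\dots,1)$. Since $r/\sqrt n\le\eta_d/10$, the functions $a$ and $b$ are affine on a neighborhood of $[\omega_i-r/\sqrt n,\omega_i+r/\sqrt n]$. At each of the points $\omega$ and $\omega\pm rv$, the function $f_0$ therefore has a subgradient of squared norm at most $(4/n)\sum_ib'(\omega_i)^2$. By Markov's inequality, this is at most $150^2$ with probability at least $3/4$. On that event, the convex 150-Lipschitz function
$$f_1(x)=\inf_z\{f_0(z)+150|x-z|\}$$
agrees with $f_0$ at all three points.

*The second difference.* Put $A=n^{-1/2}\sum_ia(\omega_i)$ and $\mu=n^{-1}\sum_ia'(\omega_i)\ge0$. Then
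$$f_0(\omega+rv)+f_0(\omega-rv)-2f_0(\omega)=2(r\mu-|A|)_+.$$
We have $EA=0$, $E\mu=B$, and
$$EA^2=\frac{r^2}{12}\sum_d\frac{\beta_d^2}{w_d^2}\le\frac{r^2B^2}{12},\qquad
\operatorname{Var}\mu\le\frac1n\sum_d\frac{\beta_d^2}{s_d^2}\le\frac{B^2}{100}.$$
Thus $P\{|A|>rB/2\}\le1/3$ and $P\{\mu<3B/4\}\le4/25$.

Since $1/4+1/3+4/25<3/4$, the second difference of $f_1$ is at least $rB/2$ with probability at least $1/4$. It is always nonnegative, so its expectation is at least $rB/8$. Taking $f=f_1/150$ proves (24). ∎

For $Q_0(t)=Kt$ and $Kr\le1/(2\sqrt n)$, we have $\Phi_n=Kr\log(2\sqrt n)$. Thus the order $\log(2n)$ in (22) is exact. For $Q_0(t)=(Kt)^\alpha$ and $Kr\le1$, we have $\lim_n\Phi_n\ge(Kr)^{\alpha/(2-\alpha)}$. Thus the dimension-free exponent in (23) is also exact. The law in Proposition 2.3 depends on $n$ and $r$, and a particular law, such as the Gaussian, may do better than (20).

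## 3. Production Planning with Substitution between Products

In the planning problem of Ref. 1, a firm chooses production levels $x$ before the demand $d$ is known, and each product has its own shortage and surplus cost. Suppose that the firm can also substitute or ship products after observing $d$. With $z=x-d$, its cost is then
$$f(z)=\min\{\langle\gamma,y\rangle\mid Ay=z,\ y\ge0\}=\max\{\langle\pi,z\rangle\mid A^T\pi\le\gamma\}.$$
Assume that the set of dual prices $\{\pi\mid A^T\pi\le\gamma\}$ is nonempty and lies in the ball of radius $L$ about the origin. Then $f$ is convex and $L$-Lipschitz. The model of Ref. 1 is the case where this set is a box, so that the cost separates into one-dimensional terms. In general, it does not separate.

Let the demands be independent and integrable, and apply Section 2 with $\omega=-d$. Suppose that $F$ is to be minimized over a closed convex set of diameter $D$, and that its values, its gradients, and projections onto the set are available. If $\nabla F$ is Hölder with exponent $\nu$ and constant $M$, Nesterov's universal fast gradient method (Ref. 15) reaches accuracy $\epsilon$ in $O\big(1+(MD^{1+\nu}/\epsilon)^{2/(1+3\nu)}\big)$ iterations.

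For demand densities bounded by $K$, such as histograms with any number of bins, (22) gives the iteration bound
$$O\Big(1+D\sqrt{KL\log(2n)/\epsilon}\Big).$$
If only $Q(t)\le(Kt)^\alpha$ with $\alpha<1$, then (23) gives $O(\epsilon^{-(2-\alpha)/(1+\alpha)})$ iterations as $\epsilon\to0$, with a constant depending only on $\alpha,K,L,D$. Neither bound involves the number of bases of the linear program.

If the demands are discrete, $F$ need not be differentiable. However, if no value of any demand has probability greater than $p$, Proposition 2.1 determines the vector of expected marginal costs to within $2L\sqrt p$.

## 4. Conclusions

For convex Lipschitz costs and additive noise with independent coordinates, the differentiability theorem of Ref. 1 has a quantitative form, given by (20). Under any concave bound on the concentration functions which reaches 1, this determines the worst-case variation of $\partial F$ up to an absolute factor, at every positive distance and in every dimension. For dependent coordinates, we have bounded the diameter of $\partial F(x)$ but have not determined the modulus at positive distances.
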